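# The Lyapunov spectrum of products of random $2N\times2N$ matrices close to the identity, with isotropic channel mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comtet, Luck, Texier and Tourigny expressed the Lyapunov exponent of a product of random $\mathrm{SL}(2,\mathbb R)$ matrices close to the identity through Gauss's hypergeometric function. We extend their nine-parameter solution to $N$ channels. The three Iwasawa parameters become real, complex or quaternionic Hermitian $N\times N$ matrices, whose means and covariances are, to leading order, invariant under rotations of the channels. Assume that the quartic diffusion polynomial has four simple zeros. We then express each of the $N$ Lyapunov exponents of the continuum regime through logarithmic derivatives of explicit integrals, and the complex characteristic exponent through a hypergeometric function of matrix argument. Under a weaker irreducibility assumption we prove that the continuum limit exists and depends continuously on the parameters. Two degenerate cases are worked out by this means.

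**Keywords:** Random matrices · Lyapunov spectrum · Multichannel disordered systems · Hypergeometric functions of matrix argument

## 1 Introduction

A disordered wire with $N$ channels is described by a product of $2N\times2N$ transfer matrices. Such a product has $N$ non-negative Lyapunov exponents [2], and the smallest is the inverse localisation length.

For $N=1$, Comtet, Luck, Texier and Tourigny [1] solved the continuum regime of matrices close to the identity. Their answer depends on three means and six covariances, and is governed by the zeros of a quartic polynomial $Q$. When the zeros are simple, it is the logarithmic derivative of a hypergeometric function. Multiple zeros lead to Airy, Bessel and Whittaker functions. Related formulae for planar stochastic differential equations are due to Imkeller and Lederer [3]. The extension to larger matrices is left open at the end of [1].

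For $N>1$, equally spaced spectra are classical in models invariant under a maximal compact subgroup [4, 5]. Beyond these, the closest exact results concern two degenerate cases of the classification in [1].

- Grabsch and Texier [6] treated the multichannel Dirac equation with a random mass. Their solution gives the density of states and the sum of the exponents, but the individual exponents only at zero energy.
- Fyodorov and Le Doussal [7] and Fyodorov [8] obtained the density of states and the sum of the exponents for the Schrödinger equation with a matrix white-noise potential. Grabsch [9] then found all the exponents of that model in the unitary class.

The purpose of this paper is to solve the general case. We keep all nine parameters of [1], and obtain every Lyapunov exponent, for every $N$, in the three Dyson classes. As in [7, 8, 9], the disorder is assumed to be isotropic among the channels.

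### 1.1 Contents of the paper

1. The rest of this introduction defines the model and states the results.
2. Section 2 collects the tools and justifies the continuum limit.
3. Sections 3, 4 and 5 compute the invariant measures, the Lyapunov spectrum and the complex characteristic exponent.
4. Section 6 treats two limiting cases and Section 7 is a summary. An algebraic lemma is proved in the appendix.

### 1.2 The matrices and the continuum regime

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $\beta=1,2,4$. The space $\mathcal H_m$ of Hermitian $m\times m$ matrices over $\mathbb F$ has dimension $mn_m$, where
$$n_m=1+\tfrac\beta2(m-1).$$
We write $n=n_N$.

To treat the three classes together, we regard a matrix over $\mathbb F$ as a real matrix $\beta$ times larger. Then $^*$ is transposition, and $\operatorname{tr}$ denotes $1/\beta$ times the real trace. We complexify with a new unit $\mathrm i$ that commutes with all matrices. The operations $^*$ and $\operatorname{tr}$ are extended linearly, and a bar conjugates $\mathrm i$. On $\mathcal H_m^{\mathbb C}$, $\det$ is the polynomial of degree $m$ extending the product of the eigenvalues.

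Consider the random matrix
$$M=e^{T_\alpha\otimes t_\alpha}\,e^{T_w\otimes t_w}\,e^{T_u\otimes t_u},\qquad t_\alpha,t_w,t_u\in\mathcal H_N,\tag{1.1}$$
$$T_\alpha=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad T_w=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad T_u=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$
For $N=1$ this is the Iwasawa decomposition. In general $M$ belongs to the group $G$ defined by $M^*JM=J$, with $J=T_\alpha\otimes I$. This group is $\mathrm{Sp}(2N,\mathbb R)$, $\mathrm U(N,N)$ or $\mathrm{SO}^*(4N)$.

In the *continuum regime* the law of $M$ depends on $\varepsilon\to0$. For $i,j\in\{\alpha,w,u\}$ and $A,B\in\mathcal H_N$ we assume
$$\mathbb E\,t_i=\varepsilon\mu_iI+o(\varepsilon),\qquad \mathbb E[\operatorname{tr}(t_iA)\operatorname{tr}(t_jB)]=\varepsilon D_{ij}\operatorname{tr}(AB)+o(\varepsilon),\qquad \mathbb E\|t_i\|^3=o(\varepsilon).\tag{1.2}$$
The nine parameters are the $\mu_i$ and the entries of the non-negative matrix $D=\sigma^{\mathsf T}\sigma$.

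### 1.3 The exponents

Let $\Pi_m=M_m\cdots M_1$ be a product of independent copies of $M$, with singular values $s_1\ge s_2\ge\cdots$ over $\mathbb F$. Put
$$\gamma_k(\varepsilon)=\lim_{m\to\infty}\frac1m\,\mathbb E\ln s_k(\Pi_m),\qquad 1\le k\le N.$$

Write $\Pi_m\binom{\mathrm iI}{I}=\binom UV$. Let $\theta_m$ be the continuous variation of $\operatorname{Im}\operatorname{tr}\ln(U+\mathrm iV)$ as the $3m$ exponentials are switched on in turn. The rotation number and the *complex characteristic exponent* are
$$j(\varepsilon)=\lim_{m\to\infty}\frac{\mathbb E\,\theta_m}{\pi m},\qquad \Omega(\varepsilon)=\sum_{k=1}^N\gamma_k(\varepsilon)+\mathrm i\pi j(\varepsilon).$$

### 1.4 Main results

Introduce the real polynomials
$$g_0(z)=-\mu_\alpha(1+z^2)+2\mu_wz+\mu_u+n\big[D_{\alpha w}(1-z^2)-D_{\alpha u}z+D_{wu}\big],$$
$$g_r(z)=-\sigma_{r\alpha}(1+z^2)+2\sigma_{rw}z+\sigma_{ru}\quad(r=1,2,3),\qquad Q=g_1^2+g_2^2+g_3^2 .$$
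The polynomial $Q$ is that of [1].

We call the parameters *irreducible* if $Q\not\equiv0$ and $g_0,\dots,g_3$ have no common zero on the Riemann sphere. Here a polynomial of degree less than two vanishes at infinity. We call them *generic* if $Q$ has degree four and simple zeros. Generic parameters are irreducible, and they form a dense set.

**Proposition 1.** *For irreducible parameters, the limits*
$$\gamma_k=\lim_{\varepsilon\to0}\gamma_k(\varepsilon)/\varepsilon,\qquad \Omega=\lim_{\varepsilon\to0}\Omega(\varepsilon)/\varepsilon$$
*exist. They depend only on $N$, $\beta$ and the nine parameters, and are continuous on the irreducible set.*

In the generic case no zero of $Q$ is real, since $Q\ge0$. Let $y_1,y_2$ be the zeros in the upper half-plane, and put $y_3=\bar y_2$, $y_4=\bar y_1$. Define
$$x=\left|\frac{y_1-y_2}{y_1-\bar y_2}\right|^2\in(0,1),\qquad \omega=D_{\alpha\alpha}|y_1-\bar y_2|^2,\qquad \nu_a=\frac n2+\frac{2g_0(y_a)}{Q'(y_a)},$$
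$$\Delta=4(D_{ww}+D_{\alpha u}-D_{\alpha\alpha}),\qquad \kappa=\frac{\Delta+\omega(1-2x)}{12}.$$
Then $\nu_3=\bar\nu_2$, $\nu_4=\bar\nu_1$ and $\sum_a\nu_a=2n$.

The hypergeometric function of matrix argument is the sum over partitions
$${}_2F_1(a,b;c;X)=\sum_\lambda\frac{(a)_\lambda(b)_\lambda}{(c)_\lambda}\frac{C_\lambda(X)}{|\lambda|!},\qquad (a)_\lambda=\prod_l\big(a-\tfrac\beta2(l-1)\big)_{\lambda_l}.$$
The $C_\lambda$ are the Jack polynomials of parameter $2/\beta$ in the eigenvalues of $X$, normalised by $\sum_{|\lambda|=m}C_\lambda(X)=(\operatorname{tr}X)^m$. The function ${}_0F_1$ is defined in the same way.

Set $\mathcal Z_0=1$ and, for $1\le k\le N$,
$$\begin{aligned}\mathcal Z_k(x)=\int_{\mathbb R^k}&\prod_{l<m}|s_l-s_m|^\beta\ \prod_{l=1}^k\left|(1+x-\mathrm is_l)^{-\nu_1}(1-x-\mathrm is_l)^{-\nu_2}\right|^2\\ &\times{}_2F_1\!\left(\nu_1,\bar\nu_1;n;\operatorname{diag}\Big(\frac{4x}{(1+x)^2+s_l^2}\Big)_{l\le k}\right)\mathrm ds .\end{aligned}\tag{1.3}$$
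Powers are principal. Derivatives in $x$ are always taken at fixed $\nu_a$.

**Theorem 2.** *For generic parameters, $\beta\in\{1,2,4\}$ and $1\le k\le N$,*
$$\boxed{\ \gamma_k=\big(1+\beta(N-k)\big)\,\kappa+\frac\omega4\,x(1-x)\,\frac{\mathrm d}{\mathrm dx}\ln\frac{\mathcal Z_k(x)}{\mathcal Z_{k-1}(x)}\ }\tag{1.4}$$

In particular, for every $N$ the top exponent requires only a single integral of the ordinary Gauss function.

**Theorem 3.** *Under the same assumptions, $F(x)={}_2F_1(\nu_1,n-\nu_3;\nu_1+\nu_2;xI_N)$ is non-zero, and*
$$\boxed{\ \Omega=nN\kappa+\frac{N\omega}4\big[\nu_1+\nu_2-n+x(\nu_3-\nu_1)\big]+\frac\omega2\,x(1-x)\,\frac{F'(x)}{F(x)}\ }\tag{1.5}$$

For $N=1$, Equation (1.5) is the main formula of [1]; see Sec. 5.4.

### 1.5 Outline of the method

We follow Grabsch [9] in seeking a stationary density for $k$ solutions as an integral over an auxiliary $k\times k$ Hermitian matrix, and in extracting the exponents from its normalisation. His integrand is Gaussian in the Riccati variables, which is special to the Schrödinger case.

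The new step is to attach a $k\times k$ matrix to each zero of $Q$. In these four variables the Fokker–Planck operator becomes a sum of two-body operators of Gaudin type [12]. Each of them annihilates a product of four determinants.

The contour integral used for Theorem 3 is a matrix version of the one in [1]. Proposition 1 rests on a standard compactness argument; related continuum limits are proved in [10, 11].

## 2 Basic tools

### 2.1 Isotropic frames

An *isotropic $k$-frame* is a $2N\times k$ matrix $\Psi=\binom UV$ over $\mathbb F$, of rank $k$, with $U^*V=V^*U$. The frames modulo $\Psi\mapsto\Psi h$, $h\in\mathrm{GL}(k,\mathbb F)$, form a compact connected manifold $\mathrm{Gr}_k$.

The maximal compact subgroup $K$ of $G$ acts transitively on the frames with $\Psi^*\Psi=I$. Let $\langle\cdot\rangle$ be the $K$-invariant average over these orthonormal frames.

The measure $\delta(\Psi^*J\Psi)\,\mathrm d\Psi$ on all frames is $G$-invariant. Under $\Psi\mapsto\Psi h$, the factor $\mathrm d\Psi$ is multiplied by $\det(h^*h)^{\beta N}$. The delta function, on the anti-Hermitian matrices, is multiplied by $\det(h^*h)^{n_k-\beta k}$. The total exponent is
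$$\delta_k=2n-n_k .$$
Hence $\langle f\rangle$ is a $G$-invariant functional on the functions that satisfy
$$f(\Psi h)=\det(h^*h)^{-\delta_k}f(\Psi).\tag{2.1}$$
We may therefore integrate by parts along the vector fields of $G$ whenever the integrand has this homogeneity.

To $T=\begin{pmatrix}a&b\\c&-a\end{pmatrix}$ we associate its Riccati vector field $g_T(z)=b+2az-cz^2$. The polynomials $g_0$ and $g_r$ correspond to
$$T_0=\sum_i\mu_iT_i+\frac n2\sum_{i<j}D_{ij}[T_i,T_j],\qquad T_r=\sum_i\sigma_{ri}T_i,$$
where the indices are ordered as $\alpha,w,u$.

Throughout, $H$ runs over an orthonormal basis of $\mathcal H_N$. By rotation invariance and a trace computation, $\sum_HH^2=nI$. Let $X_0$ and $X_{r,H}$ be the derivatives along the left actions of $T_0\otimes I$ and $T_r\otimes H$. The generator of the continuum regime and its adjoint are
$$\mathscr L=\tfrac12\sum_{r,H}X_{r,H}^2+X_0,\qquad \mathscr L^\dagger=\tfrac12\sum_{r,H}X_{r,H}^2-X_0 .\tag{2.2}$$

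### 2.2 The matrix ball

In the coordinates $(U-\mathrm iV,\,U+\mathrm iV)$, an element $M$ of $G$ has the form $\begin{pmatrix}a&b\\\bar b&\bar a\end{pmatrix}$, with $\|\bar a^{-1}\bar b\|<1$. It acts by a Möbius transformation on
$$W=(U-\mathrm iV)(U+\mathrm iV)^{-1}.$$
This action preserves the unit ball of $\mathcal H_N^{\mathbb C}$, whose Shilov boundary $\Sigma$ is identified with $\mathrm{Gr}_N$.

The variation of $\psi=\operatorname{tr}\ln(U+\mathrm iV)$ along a path from $I$ to $M$ is the additive cocycle
$$\ell(M,W)=\ell(M,0)+\operatorname{tr}\ln(I+\bar a^{-1}\bar bW).$$
Consequently
$$|\ell(M,W)-\ell(M,0)|\le-N\ln(1-\|W\|),\qquad |\operatorname{Im}(\ell(M,W)-\ell(M,0))|\le\tfrac{\pi N}2 .\tag{2.3}$$
The second bound shows that $\mathbb E\,\theta_m$ is additive up to a bounded error, so that $j(\varepsilon)$ exists. The Cartan decomposition gives $\operatorname{Re}\ell(M,0)=\sum_{k\le N}\ln\frac12(s_k+s_k^{-1})$. Thus
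$$\Omega(\varepsilon)=\lim_{m\to\infty}\frac1m\,\mathbb E\,\ell(\Pi_m,0).\tag{2.4}$$

We use the following results of Faraut and Korányi [13, 14].

- The polynomials on $\mathcal H_N^{\mathbb C}$ split into spaces $\mathcal P_\lambda$, homogeneous of degree $|\lambda|$. These spaces are orthogonal in $L^2(\Sigma)$, taken with the invariant probability.
- The polynomial $C_\lambda/C_\lambda(I)$ belongs to $\mathcal P_\lambda$ and has squared norm $1/\dim\mathcal P_\lambda$.
- If $(n)_\lambda K_\lambda$ is the reproducing kernel of $\mathcal P_\lambda$, then
$$\exp\big(-\nu\operatorname{tr}\ln(I-W\bar W')\big)=\sum_\lambda(\nu)_\lambda K_\lambda(W,W').$$
Moreover $K_\lambda(W,I)=C_\lambda(W)/|\lambda|!$, and $K_\lambda(W,W)=C_\lambda(W\bar W)/|\lambda|!$ for diagonal $W$.
- For $\operatorname{Re}a,\operatorname{Re}b>n-1$, the normalised integral of $C_\lambda(Y)$ against $\det Y^{a-n}\det(I-Y)^{b-n}\,\mathrm dY$ on $0<Y<I$ is $C_\lambda(I)\,(a)_\lambda/(a+b)_\lambda$.

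By the first and third facts, for diagonal $W$ with $\|W\|<1$,
$$\int_\Sigma\big|\exp\big(-\nu\operatorname{tr}\ln(I+BW)\big)\big|^2\,\mathrm dB={}_2F_1(\nu,\bar\nu;n;W\bar W).\tag{2.5}$$

### 2.3 The exponents in the continuum regime

Put $\psi_k=\frac12\ln\det\Psi^*\Psi$. The functions $\mathscr L\psi_k$ and $\mathscr L\operatorname{Im}\psi$ are smooth on $\mathrm{Gr}_k$ and $\mathrm{Gr}_N$ respectively. Call a probability $p$ on $\mathrm{Gr}_k$ *invariant* if $\int\mathscr L\phi\,\mathrm dp=0$ for every smooth $\phi$.

We prove Proposition 1 by showing that there is a unique invariant probability $p_k$, and that
$$\Lambda_k:=\gamma_1+\dots+\gamma_k=\int\mathscr L\psi_k\,\mathrm dp_k,\qquad \operatorname{Im}\Omega=\int\mathscr L\operatorname{Im}\psi\,\mathrm dp_N .\tag{2.6}$$

*Step 1: expansion.* Let $\phi$ be a smooth function on $\mathrm{Gr}_k$, or $\psi_k$, or $\operatorname{Im}\psi$ when $k=N$. Expand $\phi(M\Psi)-\phi(\Psi)$ to second order in $t=(t_\alpha,t_w,t_u)$. The remainder is $O(\|t\|^3)$ uniformly in $\Psi$. This also holds for large $t$, because the increment is $O(\|t\|)$. By (1.2) and the Campbell–Hausdorff formula,
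$$\mathbb E\,\phi(M\Psi)-\phi(\Psi)=\varepsilon\mathscr L\phi(\Psi)+o(\varepsilon)\quad\text{uniformly.}\tag{2.7}$$

*Step 2: uniqueness.* The vector fields of a proper subalgebra of $\mathfrak{sl}(2,\mathbb R)$ have a common zero on the Riemann sphere. Irreducibility therefore implies that $T_0,\dots,T_3$ generate $\mathfrak{sl}(2,\mathbb R)$. Since some $T_r$ with $r\ge1$ is non-zero, the Lie algebra generated by $T_0\otimes I$ and the $T_r\otimes H$ contains $\mathfrak{sl}(2,\mathbb R)\otimes\mathcal H_N$. It is thus the non-compact simple ideal of the Lie algebra of $G$.

The corresponding connected group $G'$ is transitive on $\mathrm{Gr}_k$. By the Plücker embedding, $\mathrm{Gr}_k$ is a compact $G'$-orbit in a real projective space.

Let $\pi_t$ be the law at time $t$ of the diffusion on $G'$ with generator $\mathscr L$, started at $I$. Put $\pi=\int_0^\infty e^{-t}\pi_t\,\mathrm dt$. By the support theorem [15], the support of $\pi$ contains $\exp t(T_0\otimes I+sT_r\otimes H)$ for all $t\ge0$ and $s\in\mathbb R$. It therefore generates $G'$.

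We now apply a theorem of Benoist and Quint [16]. If the support of a probability on a connected real semisimple group spans a Zariski dense subgroup, then each compact orbit in the projective space of a representation carries exactly one stationary probability. The diffusion semigroup preserves smooth functions on $\mathrm{Gr}_k$, so every invariant probability is $\pi$-stationary. Hence there is at most one.

*Step 3: the limit.* Uniformly in $M\in G$,
$$\langle\psi_k(M\Psi)\rangle=\ln(s_1\cdots s_k)+O(1).$$
To see this, use the Cartan decomposition to take $M=\operatorname{diag}(s,s^{-1})$. For an orthonormal frame, $\psi_k(M\Psi)-\ln(s_1\cdots s_k)$ lies between $\frac12\ln\det U_k^*U_k$ and $0$, where $U_k$ is the top $k\times k$ block of $U$. The lower bound is integrable, being the logarithm of a non-zero analytic function on a compact connected manifold.

Start with $\Psi$ uniformly distributed, and let $p_k^\varepsilon$ be a limit point of the Cesàro means of the laws of the plane of $\Pi_m\Psi$. This measure is stationary for $M$, and
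$$\gamma_1(\varepsilon)+\dots+\gamma_k(\varepsilon)=\int\mathbb E\big[\psi_k(M\Psi)-\psi_k(\Psi)\big]\,\mathrm dp_k^\varepsilon .$$
By (2.3), the same formula with $\operatorname{Im}\psi$ and $k=N$ gives $\pi j(\varepsilon)$.

By (2.7), every limit point of $p_k^\varepsilon$ as $\varepsilon\to0$ is invariant. Hence $p_k$ exists, $p_k^\varepsilon\to p_k$, and (2.6) follows. Finally, along a convergent sequence of parameters, limit points of invariant probabilities are invariant. Uniqueness then gives continuity. ∎

*Change of coordinate.* Every quadruple $g_0,\dots,g_3$ of real polynomials of degree at most two arises from some choice of parameters. Conjugating $T_0,\dots,T_3$ by an element of $\mathrm{SL}(2,\mathbb R)$ transforms these polynomials as vector fields under a Möbius map. In (2.6) this changes $\psi_k$ and $\operatorname{Im}\psi$ by smooth functions on the Grassmannian, so the exponents are unchanged.

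The quantities in Theorems 2 and 3 are unchanged too. Indeed $x$ is a cross ratio, $\nu_a-n/2$ is a residue of the one-form $2g_0\,\mathrm dz/Q$, and $\Delta=-4\sum_r\det T_r$. In $\omega=-D_{\alpha\alpha}(y_1-y_3)(y_2-y_4)$, the Möbius factors of the differences cancel those of the leading coefficient. We may therefore move $y_1,y_2$ by any real Möbius map preserving the upper half-plane.

### 2.4 Four quadratic polynomials

In this subsection and in Sections 3–5 the parameters are generic. For complex polynomials $p,q$ of degree at most two, put
$$[p,q]=pq'-p'q,\qquad \mathcal Aq=\sum_{r=1}^3[g_r,[g_r,q]].$$
The polarisation of $q=q_2z^2+q_1z+q_0$ is $q(z,z')=q_2zz'+\frac12q_1(z+z')+q_0$.

To each zero of $Q$ we attach the quadratic polynomial
$$c_a(z)=\frac{Q(z)}{z-y_a}-\frac{Q'(z)}4,\qquad\text{and we set}\quad d_{ab}=c_a-c_b .$$
Note that $\sum_ac_a=0$. By partial fractions, every $q$ can be written
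$$q=\sum_aq^ac_a,\qquad q^a=\frac{q(y_a)}{Q'(y_a)},\qquad \sum_aq^a=0 .$$
Define symmetric couplings by
$$\kappa_{12}=\kappa_{34}=4\kappa-\omega(1-x),\qquad \kappa_{13}=\kappa_{24}=4\kappa,\qquad \kappa_{14}=\kappa_{23}=4\kappa+\omega x .\tag{2.8}$$

**Lemma 4.** *The following identities hold:*
$$\sum_r[g_r,d_{ab}](z,z')^2=\kappa_{ab}\,d_{ab}(z)\,d_{ab}(z')\qquad(a\ne b),\tag{2.9}$$
$$\mathcal Aq=\frac12\sum_{a<b}\kappa_{ab}(q^a-q^b)\,d_{ab},\qquad [p,q]=\sum_{a<b}\kappa_{ab}(p^aq^b-p^bq^a)\,d_{ab}.\tag{2.10}$$

The proof is in Appendix A. Since $2g_0^a=\nu_a-n/2$, it follows that
$$n\mathcal Aq-2[g_0,q]=\sum_{a<b}\kappa_{ab}(\nu_bq^a-\nu_aq^b)\,d_{ab}.\tag{2.11}$$

## 3 Calculation of the invariant measures

For an isotropic frame define the Gram matrices
$$\Gamma(q)=q_2U^*U+q_1U^*V+q_0V^*V\in\mathcal H_k^{\mathbb C}.$$
On the real line $\operatorname{Im}c_a(z)=Q(z)\operatorname{Im}y_a/|z-y_a|^2$. Thus $\operatorname{Im}\Gamma(c_a)$ is positive definite for $a=1,2$ and negative definite for $a=3,4$.

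For matrices $Z_a$ whose imaginary parts have these signs, put
$$\Phi(Z_1,\dots,Z_4)=\int_{\mathcal H_k}\ \prod_{a=1}^2\det\big(-\mathrm i(S+Z_a)\big)^{-\nu_a}\prod_{a=3}^4\det\big(\mathrm i(S+Z_a)\big)^{-\nu_a}\,\mathrm dS .\tag{3.1}$$
Each matrix inside a determinant has positive definite real part. We use the branch of $\ln\det$ that is real on positive matrices.

Locally uniformly in the $Z_a$, the integrand is $O(\det(I+S^2)^{-n})$. This is integrable because $n>n_k-\frac12$. Hence $\Phi$ is holomorphic and may be differentiated under the integral sign.

**Proposition 5.** *For generic parameters, the invariant probability on $\mathrm{Gr}_k$ is given by $\int\phi\,\mathrm dp_k=\langle\phi f\rangle/\langle f\rangle$, where*
$$\boxed{\ f(\Psi)=\Phi\big(\Gamma(c_1),\Gamma(c_2),\Gamma(c_3),\Gamma(c_4)\big)\ }$$

*Proof.* The four factors in the integrand of $f$ are conjugate in pairs, so $f>0$. The substitution $S\mapsto h^*Sh$ has Jacobian $\det(h^*h)^{n_k}$ and gives (2.1). By Sections 2.1 and 2.3, it remains to show that $\mathscr L^\dagger f=0$.

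*Derivatives of the Gram matrices.* Let $\hat q$ be the symmetric $2\times2$ matrix of the quadratic form $q$, so that $\Gamma(q)=\Psi^*(\hat q\otimes I)\Psi$. The matrix of $[g_T,q]$ is $\hat qT+T^{\mathsf T}\hat q$. Hence
$$X_{r,H}\Gamma(q)=\Psi^*\big(\widehat{[g_r,q]}\otimes H\big)\Psi,\qquad \mathscr L^\dagger\Gamma(q)=\tfrac12\,\Gamma\big(n\mathcal Aq-2[g_0,q]\big).\tag{3.2}$$

Write $\Psi_1=U$ and $\Psi_0=V$, and index $\hat p$ so that $p(z,z')=\sum\hat p_{ij}z^iz'^j$. Isotropy gives $\Psi_i^*\Psi_j=\Gamma(z^{i+j})$. For $P\in\mathcal H_k^{\mathbb C}$, the matrix $\sum\hat p_{ij}\Psi_jP\Psi_i^*$ lies in $\mathcal H_N^{\mathbb C}$. Parseval's identity therefore yields
$$\sum_H\operatorname{tr}\big(P\Psi^*(\hat p\otimes H)\Psi\big)\operatorname{tr}\big(P'\Psi^*(\hat q\otimes H)\Psi\big)=\sum\hat p_{ij}\hat q_{lm}\operatorname{tr}\big(P\,\Gamma(z^{i+l})\,P'\,\Gamma(z^{j+m})\big).$$
The right-hand side depends only on the product $p(z,z')q(z,z')$. We denote it by $\{pq\}_{P,P'}$, where the bracket is the linear map defined by
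$$\{z^iz'^j\}_{P,P'}=\operatorname{tr}\big(P\,\Gamma(z^i)\,P'\,\Gamma(z^j)\big).$$

*The operator in the variables $Z_a$.* Let $\nabla_a$ be the gradient in $Z_a$ for the trace form. In the formulae below the gradients act on $\Phi$ only. Put $Z_{ab}=Z_a-Z_b$. Since $\Phi$ is invariant under a common translation of its arguments, $\sum_a\nabla_a\Phi=0$.

By the chain rule, the second-order part of $\mathscr L^\dagger f$ is
$$\frac12\sum_{a,b}\{B_{ab}\}_{\nabla_a,\nabla_b}\Phi,\qquad B_{ab}=\sum_r[g_r,c_a](z,z')\,[g_r,c_b](z,z').$$
By (2.9),
$$2B_{ab}=B_{aa}+B_{bb}-\kappa_{ab}\,d_{ab}(z)\,d_{ab}(z').$$
The terms $B_{aa}$ and $B_{bb}$ drop out of the sum, by translation invariance.

The first-order part is $\sum_e\operatorname{tr}\big(\mathscr L^\dagger\Gamma(c_e)\nabla_e\big)\Phi$. We evaluate it with (3.2) and (2.11). The coordinates of $c_e$ are $c_e^a=\delta_{ae}-\frac14$, so that $\sum_ec_e^a\nabla_e\Phi=\nabla_a\Phi$. Altogether,
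$$\mathscr L^\dagger f=\frac12\sum_{a<b}\kappa_{ab}\Big[\operatorname{tr}\big(Z_{ab}(\nu_b\nabla_a-\nu_a\nabla_b)\big)-\operatorname{tr}\big(\nabla_aZ_{ab}\nabla_bZ_{ab}\big)\Big]\Phi .\tag{3.3}$$
This identity holds for every holomorphic translation-invariant $\Phi$.

*Cancellation.* Let $\rho$ be the integrand of (3.1), and let $R_a=(S+Z_a)^{-1}$. Then
$$\nabla_a\rho=-\nu_aR_a\rho,\qquad R_aZ_{ab}R_b=R_b-R_a .$$
Applied to $\rho$, both terms in the square bracket of (3.3) equal $\nu_a\nu_b\operatorname{tr}\big(Z_{ab}(R_b-R_a)\big)\rho$. Every bracket thus annihilates $\rho$, and hence $\Phi$. ∎

## 4 The Lyapunov spectrum in the general case

This section proves Theorem 2.

### 4.1 The exponents as derivatives of the normalisation

Let $\Phi_s$ and $f_s$ be obtained by replacing every $\nu_a$ by $\nu_a+s/2$, with $s>0$ small. The brackets in (3.3) annihilate $\Phi_s$ if they are formed with the shifted exponents. Subtracting this identity from (3.3), and using (2.10), we find
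$$\mathscr L^\dagger f_s=-\frac s4\sum_{a<b}\kappa_{ab}\operatorname{tr}\big(Z_{ab}(\nabla_a-\nabla_b)\big)\Phi_s=-\frac s2\,\dot f_s,$$
where
$$\dot f_s=\sum_a\operatorname{tr}\big(\Gamma(\mathcal Ac_a)\nabla_a\big)\Phi_s .$$
The dot is thus the derivative in the direction $\dot c_a=\mathcal Ac_a$.

The product $e^{4s\psi_k}f_s$ satisfies (2.1). Integration by parts gives
$$\big\langle f_s\,\mathscr Le^{4s\psi_k}\big\rangle=-\frac s2\big\langle e^{4s\psi_k}\dot f_s\big\rangle .$$
Divide by $s$ and let $s\to0$. By (2.6) and Proposition 5,
$$\Lambda_k=-\frac18\,\frac{\langle\dot f\rangle}{\langle f\rangle}.\tag{4.1}$$

To identify this derivative, move the zeros to $y_1=\mathrm i\tau$ and $y_2=\mathrm i/\tau$, with $\tau>1$. Then
$$\sqrt x=\frac{\tau-\tau^{-1}}{\tau+\tau^{-1}},\qquad D_{\alpha\alpha}=\frac{\omega(1-x)}4,\qquad c_1=D_{\alpha\alpha}\big[\mathrm i\tau z^2-\tfrac12(\tau^2-\tau^{-2})z+\mathrm i\tau^{-1}\big],$$
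and $c_2$ is obtained by replacing $\tau$ with $1/\tau$. It follows that
$$c_1+c_2=\frac{\mathrm i\omega}2\sqrt{1-x}\,(z^2+1),\quad c_1+c_3=\frac{\mathrm i\omega}2\sqrt{x(1-x)}\,(z^2-1),\quad c_1+c_4=-\omega\sqrt x\,z .$$

By (2.10), these three polynomials are eigenvectors of $\mathcal A$. Their eigenvalues are $\kappa_{13}+\kappa_{14}$, $\kappa_{12}+\kappa_{14}$ and $\kappa_{12}+\kappa_{13}$. By (2.8), the derivation
$$\mathscr D=8\kappa\,\omega\,\partial_\omega-2\omega\,x(1-x)\,\partial_x$$
multiplies them by the same three numbers. Since $\sum_ac_a=0$, we conclude that $\mathcal Ac_a=\mathscr Dc_a$ for every $a$. Therefore, at fixed $\nu_a$,
$$\Lambda_k=-\tfrac18\,\mathscr D\ln\langle f\rangle .\tag{4.2}$$

### 4.2 Calculation of the normalisation

Two operations leave $\langle f\rangle$ unchanged. We may subtract the real polynomial $\operatorname{Re}c_2$ from all the $c_a$, since this translates $S$. We may also replace each $c_a(z)$ by $\tau^{-1}c_a(\tau z)$, by the $G$-invariance of the average. After both operations,
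$$c_1=\frac{\mathrm i\omega}4\big[(1+x)(1+z^2)+2\sqrt x\,(z+\mathrm i)^2\big],\qquad c_2=\frac{\mathrm i\omega}4(1-x)(1+z^2).$$

On orthonormal frames $\Gamma(1+z^2)=I$. Put $B=\Gamma((z+\mathrm i)^2)=(U+\mathrm iV)^*(U+\mathrm iV)$. Rescaling $S$ gives
$$\langle f\rangle=\Big(\frac\omega4\Big)^{-k\delta_k}\int_{\mathcal H_k}\big|\det(1-x-\mathrm iS)^{-\nu_2}\big|^2\,\Big\langle\big|\det(1+x-\mathrm iS+2\sqrt x\,B)^{-\nu_1}\big|^2\Big\rangle\,\mathrm dS .$$

For $k=N$, the matrices $O=U+\mathrm iV$ form a copy of the group $K$. This group acts transitively on $\Sigma$ by $W\mapsto O^*WO$, so $B=O^*O$ is uniformly distributed on $\Sigma$. A uniform $k$-frame consists of the first $k$ columns of a uniform $N$-frame. In general, therefore, $B$ is the upper left $k\times k$ corner of a uniform point of $\Sigma$.

The law of $B$ is invariant under conjugation by unitary matrices over $\mathbb F$. We may thus take $S=\operatorname{diag}(s_1,\dots,s_k)$, with the Weyl density $\prod_{l<m}|s_l-s_m|^\beta$. Factor out $\det(1+x-\mathrm iS)$ and apply (2.5) with
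$$W=\operatorname{diag}\Big(\frac{2\sqrt x}{1+x-\mathrm is_1},\dots,\frac{2\sqrt x}{1+x-\mathrm is_k},0,\dots,0\Big).$$
Here $\|W\|<1$, since $2\sqrt x<1+x$. The result is
$$\langle f\rangle=C\,\omega^{-k\delta_k}\mathcal Z_k(x),$$
with $C>0$ independent of $x$ and $\omega$. In particular $\mathcal Z_k$ is finite, positive and smooth.

Equation (4.2) now reads
$$\Lambda_k=k\delta_k\,\kappa+\frac\omega4\,x(1-x)\,\frac{\mathcal Z_k'(x)}{\mathcal Z_k(x)}.\tag{4.3}$$
Since $k\delta_k-(k-1)\delta_{k-1}=1+\beta(N-k)$, Theorem 2 follows. ∎

## 5 Calculation of the characteristic exponent

### 5.1 The generator on holomorphic functions

Move $y_1$ to $\mathrm i$, and use the complex coordinate
$$t=\frac{z-\mathrm i}{z+\mathrm i}\cdot\frac{y_2+\mathrm i}{y_2-\mathrm i}.$$
It sends $y_1,y_2,y_3,y_4$ to $0,1,1/x,\infty$. The corresponding matrix variable $Y=W(y_2+\mathrm i)/(y_2-\mathrm i)$ ranges over the ball $\mathcal B=\{\|Y\|<x^{-1/2}\}$.

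In this section $g_0$, $g_r$ and $Q$ are written in the coordinate $t$. With $\eta_a=\nu_a-n/2$, they satisfy
$$Q(t)=\omega\,t(1-t)(1-xt),\qquad \frac{2g_0(t)}{Q(t)}=\frac{\eta_1}t+\frac{\eta_2}{t-1}+\frac{\eta_3}{t-1/x}.\tag{5.1}$$
The constant in $Q(t)$ is the value of $Q'(z)\,\mathrm dt/\mathrm dz$ at $z=y_1$, which is $-D_{\alpha\alpha}(y_1-y_3)(y_2-y_4)=\omega$.

For $g=b+2at-ct^2$, the vector field $X$ of $T\otimes H$ is
$$g[H]=bH+a(HY+YH)-cYHY .$$
The map $H\mapsto g[H]$ is symmetric for the trace form. On functions of $Y$ it is multiplication by $g(Y)$. The map $E\mapsto AE+EA^*$ on $\mathcal H_N^{\mathbb C}$ has trace $2n\operatorname{tr}A$. Direct differentiation then gives
$$\operatorname{div}X=n\operatorname{tr}\big(Hg'(Y)\big),\qquad X\psi=-\tfrac12\operatorname{tr}\big(Hg'(Y)\big).\tag{5.2}$$

Put $\mathcal QE=\sum_rg_r[g_r[E]]$. For holomorphic $h$, the first identity in (5.2) yields
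$$\mathscr Lh=\tfrac12\operatorname{div}(\mathcal Q\nabla h)+\operatorname{tr}\big((g_0-\tfrac n4Q')(Y)\,\nabla h\big).$$
Introduce the weight
$$w(Y)=\det Y^{\nu_1-n}\det(I-Y)^{\nu_2-n}\det(I-xY)^{\nu_3-n}.$$
By (5.1), $Q(Y)\nabla\ln w=(2g_0-\frac n2Q')(Y)$. Hence, on $0<Y<I$,
$$\mathscr Lh=\frac1{2w}\operatorname{div}(w\,\mathcal Q\nabla h).\tag{5.3}$$

The second identity in (5.2) gives
$$\varphi:=\mathscr L\psi=-\tfrac12\operatorname{tr}g_0'(Y)-\tfrac14\sum_rg_r''\Big[nNg_r(0)+ng_r'(0)\operatorname{tr}Y+\tfrac12g_r''\sum_H\operatorname{tr}(HYHY)\Big].$$
From the coefficients of $Q$ and from $\Delta=\sum_r(g_r'^2-2g_rg_r'')$ we read off
$$\sum_rg_r''^2=0,\qquad \sum_rg_r''g_r'(0)=\omega x,\qquad \sum_rg_r''g_r(0)=-4\kappa-\omega x .$$
By (5.1), $2g_0'(t)=-2\omega x\eta_4t-\omega[\eta_1+\eta_2+x(\eta_1+\eta_3)]$. Therefore
$$\varphi=nN\kappa+\frac{N\omega}4\big[\nu_1+\nu_2-n+x(\nu_1+\nu_3)\big]-\frac{\omega x}2(n-\nu_4)\operatorname{tr}Y .\tag{5.4}$$

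### 5.2 An invariant functional

For the moment let $\nu_1,\nu_2,\nu_3$ be independent complex numbers. Define $\nu_4$ by $\sum_a\nu_a=2n$, and $g_0$ by (5.1). When $\operatorname{Re}\nu_1,\operatorname{Re}\nu_2>n+1$, set
$$\mathcal I(h)=\frac{\int_{0<Y<I}h\,w\,\mathrm dY}{\int_{0<Y<I}\det Y^{\nu_1-n}\det(I-Y)^{\nu_2-n}\,\mathrm dY}$$
for $h$ holomorphic on $\mathcal B$. The facts listed in Sec. 2.2 give $\mathcal I(1)=F(x)$.

The weight vanishes on the boundary of the domain of integration. Apply the divergence theorem to (5.3) and to the identity
$$\operatorname{div}\big(wY(I-Y)\big)=\big[N\nu_1-(n-\nu_4)\operatorname{tr}Y\big]w-(1-x)\,\partial_xw .$$
This gives
$$\mathcal I(\mathscr Lh)=0,\qquad (n-\nu_4)\,\mathcal I(\operatorname{tr}Y)=N\nu_1F-(1-x)F'.\tag{5.5}$$

We continue these identities analytically. Average $h(Y)\det(I-xY)^{\nu_3-n}$ over unitary conjugations, and expand the result as $\sum_\lambda h_\lambda C_\lambda(Y)/C_\lambda(I)$. Then
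$$\mathcal I(h)=\sum_\lambda h_\lambda\frac{(\nu_1)_\lambda}{(\nu_1+\nu_2)_\lambda}.$$
Fix $1<R<x^{-1/2}$. Orthogonality on $R\Sigma$ gives
$$|h_\lambda|\le C\,(\dim\mathcal P_\lambda)^{1/2}R^{-|\lambda|}\sup_{\|Y\|\le R}|h| .$$
Both $\dim\mathcal P_\lambda$ and $(\nu_1)_\lambda/(\nu_1+\nu_2)_\lambda$ grow at most polynomially in $|\lambda|$. These bounds are locally uniform on the connected set $\operatorname{Re}(\nu_1+\nu_2)>n-1$.

The series thus continues $\mathcal I$ holomorphically to that set. There the identities (5.5) and $\mathcal I(1)=F$ persist, and
$$|\mathcal I(h)|\le C\sup_{\|Y\|\le R}|h| .\tag{5.6}$$
The actual parameters belong to this set, since they satisfy $\operatorname{Re}(\nu_1+\nu_2)=n$.

### 5.3 Proof of Theorem 3

By Proposition 1 we may compute $\Omega$ with any family satisfying (1.2). Choose one with $\|t_i\|\le C\sqrt\varepsilon$, and put $u_m(Y)=\mathbb E\,\ell(\Pi_m,W)$. The cocycle identity gives
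$$u_{m+1}(Y)=u_1(Y)+\mathbb E\,u_m(M\cdot Y).$$

By (2.3), the holomorphic functions $u_m-u_m(0)$ are bounded on compact subsets of $\mathcal B$, uniformly in $m$ and $\varepsilon$. By Cauchy's estimates, so are their derivatives. Taylor's formula therefore gives
$$u_{m+1}-u_m=\varepsilon(\varphi+\mathscr Lu_m)+o(\varepsilon),$$
uniformly in $m$ and in $\|Y\|\le R$.

Apply $\mathcal I$ and average over $m$. By (5.6), $\mathcal I(u_m)=u_m(0)F+O(1)$. With (2.4) and (5.5), this gives $\Omega(\varepsilon)F=\varepsilon\,\mathcal I(\varphi)+o(\varepsilon)$. Hence $\Omega F=\mathcal I(\varphi)$. Inserting (5.4) and (5.5), we obtain
$$\Omega F=\Big(nN\kappa+\frac{N\omega}4\big[\nu_1+\nu_2-n+x(\nu_3-\nu_1)\big]\Big)F+\frac\omega2\,x(1-x)F'.\tag{5.7}$$

It remains to show that $F\ne0$. Keep the $\nu_a$ fixed and consider, in the real coordinate, the models
$$g_1=z^2-1,\qquad g_2=(\tau+\tau^{-1})z,\qquad g_3=0,\qquad 2g_0=\sum_a\eta_ac_a\qquad(\tau>1).$$
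They are generic, with $y_1=\mathrm i\tau$ and $y_2=\mathrm i/\tau$, and they realise every $x\in(0,1)$. Along this family, (5.7) is a linear homogeneous first-order equation for $F$, with continuous coefficients by Proposition 1. Since $F(x)\to1$ as $x\to0$, the solution is not identically zero. It therefore vanishes nowhere. ∎

### 5.4 Relationship to the work of Comtet, Luck, Texier and Tourigny

Take $N=1$, so that $n=1$. The zeros are listed in [1] in the reverse order, and the exponents there are $a_i=1-\nu_{5-i}$. Euler's transformation gives
$$F(x)=(1-x)^{\nu_2+\nu_3-1}\,{}_2F_1(1-a_3,a_1;a_1+a_2;x).$$
Equation (1.5) then becomes the general formula of [1, Sec. 7.2], with the passage from the discrete product now justified.

For any $N$, comparing the real part of (1.5) with (4.3) shows that the last of the integrals (1.3) factorises:
$$\mathcal Z_N(x)=C\,(1-x)^{N\operatorname{Re}(\nu_1-\nu_2)}\,|F(x)|^2,$$
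where $C$ does not depend on $x$.

## 6 Two limiting cases

By Proposition 1, every irreducible case is a limit of (1.4). We carry out this limit for two of the degenerate types of disorder in [1].

In each case we construct generic models indexed by $\xi>0$ and a large number $L$, with $\nu_a$ independent of $\xi$. As $L\to\infty$ they converge to irreducible models, locally uniformly in $\xi$. By Proposition 1 and (4.3), $\partial_\xi\ln\mathcal Z_k$ then converges locally uniformly. It is thus enough to find the pointwise limit of $\mathcal Z_k$, up to a factor independent of $\xi$.

### 6.1 Distance disorder

**Corollary 6.** *Suppose that $D_{\alpha\alpha}>0$ is the only non-zero covariance, and that $(\mu_w,\mu_u)\ne(0,0)$. Put*
$$\nu=n+\mathrm i\,\frac{2\mu_\alpha-\mu_u}{2D_{\alpha\alpha}},\qquad \xi=\frac{4\mu_w^2+\mu_u^2}{16D_{\alpha\alpha}^2}.$$
*Then, with the derivative taken at fixed $\nu$,*
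$$\Lambda_k=D_{\alpha\alpha}\,\xi\,\partial_\xi\ln\int_{\mathbb R^k}\prod_{l<m}|s_l-s_m|^\beta\prod_l\big|(1-\mathrm is_l)^{-\nu}\big|^2\ {}_0F_1\Big(n;\operatorname{diag}\frac{4\xi}{1+s_l^2}\Big)\,\mathrm ds .$$

*Proof.* Take $g_1=\sqrt{D_{\alpha\alpha}}\,(1+z^2)$, $g_2=\sqrt{D_{\alpha\alpha}}\,(\tau-\tau^{-1})z$ and $g_3=0$. Choose $\tau>1$ so that $x=\xi/L^2$, and take $\nu_{1,2}=\nu/2\pm Le^{\mathrm i\vartheta}$.

By the formulae for the $c_a$ in Sec. 4.1, $g_0=\frac12\sum_a\eta_ac_a$ tends to
$$\mathrm iD_{\alpha\alpha}(\nu-n)(1+z^2)+2D_{\alpha\alpha}\sqrt\xi\,\operatorname{Re}\big[\mathrm ie^{\mathrm i\vartheta}(z+\mathrm i)^2\big].$$
This is the required drift for a suitable $\vartheta$. Also $\omega\to4D_{\alpha\alpha}$ and $\kappa\to0$.

Since $Lx\to0$, the product of powers in (1.3) is uniformly asymptotic to $\prod_l|(1-\mathrm is_l)^{-\nu}|^2$. Since $L\sqrt x$ is constant, (2.5) shows that the factor ${}_2F_1$ converges boundedly to the stated ${}_0F_1$. Dominated convergence applies. ∎

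### 6.2 General potential disorder

**Corollary 7.** *Suppose that $D_{\alpha\alpha}=0$, $D_{ww}D_{uu}>D_{wu}^2$ and $\mu_\alpha>0$. Let $y$ be the zero of $Q$ in the upper half-plane, and put*
$$\nu=\frac n2+\frac{2g_0(y)}{Q'(y)},\qquad \xi=\frac{\mu_\alpha\operatorname{Im}y}{D_{ww}}.$$
*Then, with the derivative taken at fixed $\nu$,*
$$\begin{aligned}\Lambda_k=-D_{ww}\,\xi\,\partial_\xi\ln\int_{\mathbb R_+^k}&\prod_{l<m}|h_l-h_m|^\beta\prod_lh_l^{\beta(N-k)}e^{-\xi h_l}\big|(1-\mathrm ih_l)^{-\nu}\big|^2\\&\times{}_2F_1\Big(\nu,\bar\nu;n;\operatorname{diag}\frac{h_l^2}{1+h_l^2}\Big)\,\mathrm dh .\end{aligned}$$

*Proof.* An affine change of coordinate makes $y=\mathrm i$. Then $Q=4D_{ww}(1+z^2)$, and $2g_0/Q\to-\xi/2$ at infinity.

Put $\varrho=4L/\xi$. Add to the covariance the contribution of the two vector fields $2\sqrt{D_{ww}}\,z/\varrho$ and $2\sqrt{D_{ww}}\,z^2/\varrho$. This multiplies $Q$ by $1+z^2/\varrho^2$, so that $y_1=\mathrm i$ and $y_2=\mathrm i\varrho$. Take $\nu_1=\nu$ and $\nu_2=n-\operatorname{Re}\nu+\mathrm iL$.

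The partial fraction expansion of $2g_0/Q$ shows that $g_0$ has the required limit. Moreover
$$\omega\to4D_{ww},\qquad \kappa\to0,\qquad L(1-x)\to\xi,\qquad x(1-x)\partial_x=-(1+o(1))\,\xi\partial_\xi .$$

Write $1-x-\mathrm is=\zeta e^{\mathrm i\phi}$, with $\zeta>0$ and $|\phi|<\pi/2$. Then
$$e^{-\pi L}\big|(1-x-\mathrm is)^{-\nu_2}\big|^2=\zeta^{-2\operatorname{Re}\nu_2}e^{-2L(\pi/2-\phi)}.$$
This tends to $|s|^{-2\operatorname{Re}\nu_2}e^{-2\xi/|s|}$ for $s<0$, and to $0$ for $s>0$.

To dominate the integrand, note that $\pi/2-\phi\ge\cos\phi=(1-x)/\zeta$. The exponential is therefore at most $e^{-\xi/\zeta}$ for large $L$. By (2.5), the factor ${}_2F_1$ is at most $C\prod_l(1+\zeta_l^{-C})$. After multiplication by $e^{-k\pi L}$, the integrand of (1.3) is thus bounded by
$$C\prod_{l<m}|s_l-s_m|^\beta\prod_l(1+s_l^2)^{-n},$$
which is integrable. Dominated convergence and the substitution $s_l=-2/h_l$ give the result. ∎

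## 7 Summary

The nine-parameter solution of [1] extends to any number of isotropically mixed channels, in the three Dyson classes. For generic parameters we have found the invariant measure on each isotropic Grassmannian, every Lyapunov exponent and the rotation number. The zeros of the same quartic $Q$ govern the answer for all $N$. The table lists the explicit results for $N>1$.

| Type of disorder | Zeros of $Q$ | Quantities | Where |
|---|---|---|---|
| Scalar | one quadruple | $\Omega$; all $\gamma_k$ for $\beta=2$ | [7, 8, 9] |
| Supersymmetric | two double, real | $\Omega$ | [6] |
| Distance | two double, non-real | all $\gamma_k$ | Corollary 6 |
| General potential | one double, two simple | all $\gamma_k$ | Corollary 7 |
| Generic | four simple | $\Omega$ and all $\gamma_k$ | Theorems 2 and 3 |

When irreducible, the first two lines are also limits of Theorems 2 and 3, but we have not evaluated those limits. The proofs use isotropy among the channels in an essential way, and general covariances on the Lie algebra of $G$ are not covered.
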